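# The price of linear rebates in almost budget balanced allocation of a divisible good

Claude

*Autonomous unpublished manuscript*

***Abstract*—A divisible good is allocated efficiently among $n$ agents with valuations $\theta_iU(a_i)$. The types $\theta_i$ are private, and $U$ is known, continuous, concave and nondecreasing, with $U(0)=0$. Payments are returned as rebates, subject to no deficit and voluntary participation. Chorppath, Bhashyam and Sundaresan optimized over rebates that are linear in the ordered bids, and asked how much this restriction costs. We answer their question for the worst-case share of the efficient surplus that the agents keep. For every $n\ge6$ there is a $U$ with one kink for which linear rebates secure a share of at most $4/\sqrt n$, although nonlinear rebates lose only an exponentially small fraction. Conversely, for every $U$, an explicit linear rebate secures $\Omega(1/\sqrt n)$ times the share of the best Groves mechanism. The price of linearity is therefore $\Theta(\sqrt n)$. Among continuously differentiable $U$ with $aU'(a)$ nondecreasing, the price is $(1+o(1))\log n/\log\log n$, and a single $U$ attains it. Finally, for every strictly increasing nonlinear $U$, the worst-case efficiency loss of linear rebates stays bounded away from zero as $n$ grows.**

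***Note to Practitioners*—Linear rebates are easy to implement, and they are optimal for identical objects with unit demand. For a divisible resource they can waste almost all of the surplus at some bid profiles, even with many users. Three bid profiles suffice to certify this in our main example. We also give linear rebates in closed form that never need a subsidy and whose guarantees are of the best possible order. All our results concern the worst case.**

***Index Terms*—Mechanism design, Groves mechanisms, redistribution, linear rebates, divisible good, lower bounds.**

## I. Introduction

When a shared resource has no owner, money collected from its users is lost to them. The Groves mechanisms [1] allocate efficiently and make truthful reporting a dominant strategy, but in general they cannot balance the budget [2]. A standard remedy is to collect the Vickrey-Clarke-Groves (VCG) payments and give each agent a rebate that depends only on the other bids. Bailey [3] and Cavallo [4] studied rebates of this kind. For identical objects and unit demand, Moulin [5] and Guo & Conitzer [6] found the worst-case optimal rebates, and these are linear in the ordered bids. Gujar & Narahari [7] showed that linear rebates remain optimal for heterogeneous objects when each type is a scalar that multiplies a common value vector. They also showed that, with vector types, linear rebates cannot guarantee to return any positive fraction of the payments.

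Chorppath, Bhashyam & Sundaresan [8] applied linear rebates to a divisible good with scalar types and concave valuations. They computed the coefficients by constraint sampling, and concluded from simulations that the efficiency loss tends to zero with the number of agents. They left two questions open [8, footnote 4]: whether linear rebates are optimal in this model, and how good they are if not. Thirumulanathan et al. [9] used linear rebates with surrogate valuations, and also left their optimality open.

In this paper we settle both questions for valuations $\theta_iU(a_i)$ under the worst-case criterion. We measure a mechanism by its *share*, which is one minus its worst-case efficiency loss. The *price of linearity* is the supremum, over $U$, of the ratio of the best share of a Groves mechanism to the best share with linear rebates. We show that it is $\Theta(\sqrt n)$. The extremal $U$ is a sum of two valuations, for each of which linear rebates are optimal.

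We then consider elastic valuations, for which $aU'(a)$ is nondecreasing. This class contains $\log(1+a)$, which was simulated in [8], and the concave power functions. Its price of linearity is $(1+o(1))\log n/\log\log n$. We also show that, for $\log(1+a)$, the worst-case loss of linear rebates exceeds $0.084$ for every $n\ge2$.

Several ingredients come from earlier work. The use of zero-one bid profiles to bound all Groves mechanisms is from [5], [6]. The nonlinear mechanisms that we compare against are the multi-unit mechanism of [6] and the Bailey-Cavallo mechanism, which Guo [10] studied under gross substitutes. Monotonicity and homogeneity of the VCG revenue for a divisible good appear in [9]. Grouping ranks into geometric blocks is a familiar way to approximate a symmetric norm by an ordered weighted sum within a logarithmic factor (see, for example, [11]). That approximation does not answer the present question, because rebates must stay below the VCG revenue, which is not a norm.

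Section II sets up the model, and Section III gives the examples. Section IV constructs a linear rebate that matches the main example. Section V treats elastic valuations, and Section VI concludes. The appendix proves the guarantee stated in Section IV.

## II. Efficient Allocation Mechanisms and Rebates

One unit of a good is divided among $n\ge2$ agents. Agent $i$ has type $\theta_i\in[0,1]$ and receives $a_i\ge0$. The only constraint is $\sum_i a_i\le1$. The following assumption holds throughout.

**Assumption 1.** *Agent $i$ has valuation $\theta_iU(a_i)$, where $U$ is continuous, concave and nondecreasing on $[0,1]$, and $U(0)=0<U(1)$.*

Let $\sigma(\theta)=\max_a\sum_i\theta_iU(a_i)$ be the efficient surplus. Write $\theta_{-i}$ for $\theta$ with its $i$th entry replaced by zero. The agents' total utility under VCG and the total VCG payment are
$$M(\theta)=\sum_i\big(\sigma(\theta)-\sigma(\theta_{-i})\big),\qquad p(\theta)=\sigma(\theta)-M(\theta).$$
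These functions are positively homogeneous, and we extend them to $[0,\infty)^n$. We omit the argument $\theta$ when it is clear.

A Groves mechanism adds rebates $r_i(\theta_{-i})$, with total $R(\theta)$. We impose the two constraints of [8].

1) *Feasibility (F):* $R(\theta)\le p(\theta)$ for all $\theta$.

2) *Voluntary participation (VP):* $\sigma(\theta)-\sigma(\theta_{-i})+r_i(\theta_{-i})\ge0$ for all $i$ and $\theta$. Taking $\theta_i=0$ shows that this is equivalent to $r_i\ge0$.

The share of the mechanism is
$$\inf_{\theta\ne0}\frac{M(\theta)+R(\theta)}{\sigma(\theta)}.$$
Let $S_G(U,n)$ be the supremum of the share over all rebates that satisfy F and VP. We do not require anonymity.

A rebate is *linear* if $r_i=\sum_{\ell=1}^{n-1}c_\ell y_\ell$, where $y_1\ge\dots\ge y_{n-1}$ are the other agents' bids. (F and VP at $\theta=0$ rule out a constant term.) Let $S_{\rm lin}(U,n)$ be the supremum of the share over linear rebates that satisfy F and VP. Then $1-S_{\rm lin}$ is the value of the min-max problem (13) of [8].

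From now on, profiles are ordered so that $\theta_1\ge\dots\ge\theta_n\ge\theta_{n+1}:=0$. Let $e_k$ consist of $k$ ones followed by zeros. A linear rebate has total
$$R=\sum_{\ell=1}^{n-1}c_\ell Y_\ell,\qquad Y_\ell=(n-\ell)\theta_\ell+\ell\theta_{\ell+1},$$
and therefore satisfies
$$R(\theta)=\sum_{k=1}^n(\theta_k-\theta_{k+1})R(e_k).\tag{1}$$
Put $\phi_0=0$ and
$$\phi_k=\sigma(e_k)=kU(1/k),\qquad M_k=M(e_k)=k(\phi_k-\phi_{k-1}),\qquad P_k=p(e_k)=\phi_k-M_k.$$
Then $P_1=0$, and for $k\ge2$,
$$P_k=k(k-1)\Big(U\big(\tfrac1{k-1}\big)-U\big(\tfrac1k\big)\Big).\tag{2}$$
Thus $P_k$ is the average slope of $U$ on $[1/k,1/(k-1)]$. Both $P_k$ and $\phi_k$ are nondecreasing, and $\phi_k/k$ is nonincreasing.

Let $U'$ denote the right derivative. The *demand* $d_i(t)$ of agent $i$ at price $t\ge0$ is the length of the interval $\{a\in(0,1):\theta_iU'(a)>t\}$. Set $D=\sum_id_i$ and $D_{-j}=D-d_j$. Define the clearing price and the surplus of a price-taking agent by
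$$\lambda(\theta)=\sup\{t:D(t)\ge1\},\qquad \pi_i(t)=\max_{0\le a\le1}\{\theta_iU(a)-ta\}=\int_t^\infty d_i(s)\,ds,$$
where $\sup\emptyset=0$.

**Lemma 1.** *At every ordered profile the following hold.*

*(a) $\sigma=\int_0^\infty\min\{1,D(s)\}\,ds\le t+\sum_i\pi_i(t)$ for all $t\ge0$, with equality at $t=\lambda$.*

*(b) $p=\int_0^\infty g(t)\,dt$, where $g=\big(1-\sum_j(1-D_{-j})^+\big)^+$.*

*(c) $p\ge\theta_kP_k$ and $\sigma\ge\theta_k\phi_k$ for all $k$. Moreover, $\lambda(\theta_{-1})\le p\le\lambda\le\sigma$ and $\sum_i\pi_i(\lambda)=\sigma-\lambda\le M$.*

*(d) If $0<t<\lambda$, then $(\lambda-t)\sum_j\big(1-D_{-j}(t)\big)^+\le M$.*

*Proof:* (a) We have $\theta_iU(a)=\int_0^\infty\min\{a,d_i(s)\}\,ds$, so $\sigma\le\int\min\{1,D\}$. If $\lambda>0$, equality is attained by an allocation with $d_i(\lambda)\le a_i\le d_i(\lambda-)$ and $\sum_ia_i=1$. If $\lambda=0$, it is attained by $a_i=d_i(0)$. Splitting the integral at $t$ gives the remaining assertions.

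(b) By (a), $p$ is the integral of $\sum_j\min\{1,D_{-j}\}-(n-1)\min\{1,D\}$. When $D\le1$, both this expression and $g$ vanish. When $D\ge1$, the expression equals $1-\sum_j(1-D_{-j})^+$. This is nonnegative, because the positive terms $1-D_{-j}=d_j-(D-1)$, if there are any, sum to at most $D-(D-1)=1$.

(c) By (a) and (b), $\sigma$ and $p$ are nondecreasing in each type. Comparing $\theta$ with $\theta_ke_k$ gives the first two bounds. Next, $0\le g\le1$, with $g=1$ below $\lambda(\theta_{-1})$ and $g=0$ above $\lambda$. Together with (a), this gives the rest.

(d) We have $M\ge\lambda-p=\int_0^\lambda(1-g)$, and $g$ is nonincreasing. Hence $M\ge(\lambda-t)(1-g(t))$. Since $D(t)\ge1$, the proof of (b) identifies $1-g(t)$ with the stated sum. ■

## III. Limits of Linear Redistribution Mechanisms

### A. A valuation with one kink

**Theorem 1.** *Let $n\ge6$, $m=\lfloor n/3\rfloor$, $B=\sqrt m$, and*
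$$U(a)=a+(B-1)\min\{a,1/m\}.$$
*Then $S_{\rm lin}(U,n)\le4/\sqrt n$ and $S_G(U,n)\ge1-4(0.95)^n$.*

*Proof:* The slope of $U$ is $B$ before $1/m$ and $1$ after it, so $P_m=1$. Consider
$$\theta=(1-1/B)e_1+(1/B)e_m.$$
By (1) and feasibility at $e_1$ and $e_m$, every linear rebate has $R(\theta)\le1/B$.

The marginal value of agent 1 is always at least $1$, and that of every other agent is at most $1$. Giving everything to agent 1 is therefore efficient. Hence
$$\sigma(\theta)=\sigma(\theta_{-j})=1+\frac{B-1}{m}\qquad(j\ne1).$$
Giving $1/m$ to each of the agents $2,\dots,m$ shows that $\sigma(\theta_{-1})\ge(m-1)/m$. Thus $M(\theta)\le B/m$. Since $\sigma(\theta)\ge1$ and $m\ge n/4$,
$$S_{\rm lin}\le\frac Bm+\frac1B=\frac2{\sqrt m}\le\frac4{\sqrt n}.$$

For the second bound we use the multi-unit theorem of Guo & Conitzer [6]. Suppose that $m$ identical units are allocated among $n\ge m+2$ bidders with nonnegative, nonincreasing marginal values. Their theorem gives rebates that satisfy F and VP and that leave unreturned, at every profile, at most the fraction
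$$\binom{n-1}{m}\Big/\sum_{j=m}^{n-1}\binom{n-1}{j}\tag{3}$$
of the VCG payments.

For our $U$, all demands are multiples of $1/m$. So $\sigma$ coincides with the efficient surplus of the $m$-unit auction with marginal values $\theta_iB/m,\theta_i/m,\dots,\theta_i/m$, and their rebates apply. The numerator of (3) is at most $\binom nm\le(3/2^{2/3})^n<1.9^n$, by the entropy bound on binomial coefficients. The denominator is at least $2^{n-2}$. Since $p\le\sigma$, the bound follows. ■

*Remark 1:* The kink can be smoothed. Choose a smooth, strictly concave, strictly increasing $\tilde U$ with $\tilde U(0)=0$, $\tilde U'\ge U'$ and $\|\tilde U-U\|_\infty\le\varepsilon$. By Lemma 1(b), VCG revenue does not decrease, so the nonlinear rebates stay feasible. Every surplus changes by at most $n\varepsilon\theta_1$. Both bounds therefore hold for $\tilde U$ up to an error that vanishes with $\varepsilon$.

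*Remark 2:* For any $B>1$, the profile in the proof has $p(\theta)\ge1/2$ and $R(\theta)\le1/B$. So, even at fixed $n\ge6$ and with scalar types, linear rebates cannot guarantee to return a positive fraction of the payments uniformly over $U$.

### B. The loss for a fixed valuation

Define the Lovász extensions
$$\hat p(\theta)=\sum_k(\theta_k-\theta_{k+1})P_k,\qquad\hat\sigma(\theta)=\sum_k(\theta_k-\theta_{k+1})\phi_k.$$
A feasible linear rebate with loss $L$ satisfies $p-L\sigma\le R\le p$. Applying this at each $e_k$ and using (1) gives $\hat p-L\hat\sigma\le R\le\hat p$. Hence, for every $\theta\ne0$,
$$1-S_{\rm lin}\ge\max\Big\{\frac{p-\hat p}{\sigma},\ \frac{\hat p-p}{\hat\sigma}\Big\}.\tag{4}$$

**Proposition 1.** *(a) If $U$ is strictly increasing and not linear, then $\inf_{n\ge2}(1-S_{\rm lin}(U,n))>0$.*

*(b) If $U(a)=\log(1+a)$, then $1-S_{\rm lin}(U,n)\ge\frac12\log_2\frac98>0.084$ for all $n\ge2$.*

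*(c) If $U(a)=a^{1-\alpha}$ with $0<\alpha<1$, then $1-S_{\rm lin}(U,n)\to1-\alpha$. This is also the limiting loss with no rebates.*

*Proof:* (a) Take $\theta=(1,x,0,\dots,0)$. The quantities in (4) do not depend on $n$. We have $\hat p=xP_2$, and $P_2=2(U(1)-U(1/2))<U(1)$. Agent 1 alone pays $x(U(1)-U(a_2))$, where $a$ is an efficient allocation. Since $U$ is strictly increasing, $a_2\to0$ as $x\to0$. So $p>\hat p$ for small $x>0$.

(b) At $x=1/2$, agent 1 receives everything. Thus $\sigma=\log2$, $p=\frac12\log2$ and $\hat p=\log\frac43$. Substitute these in (4).

(c) Here $\sigma=(\sum_i\theta_i^{1/\alpha})^\alpha$ and $p\le\lambda=(1-\alpha)\sigma$, so the loss with no rebates is at most $1-\alpha$. Also $\phi_k=k^\alpha$ and $P_k\ge(1-\alpha)(k-1)^\alpha\ge(1-\alpha)(\phi_k-1)$. Take $\theta_k=k^{-\alpha}$, and put $H_n=\sum_{k\le n}1/k$. Then
$$p\le(1-\alpha)H_n^\alpha,\qquad\hat p\ge(1-\alpha)(\hat\sigma-1),\qquad\hat\sigma=\sum_k\theta_k(\phi_k-\phi_{k-1})\ge\alpha H_n.$$
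By (4), the loss is at least $(1-\alpha)\big(1-\frac{1+H_n^\alpha}{\alpha H_n}\big)$, which tends to $1-\alpha$. ■

Parts (a) and (b), like the first bound of Theorem 1, use feasibility only at the profiles $e_k$. The sampled linear program of [8] always includes those constraints. These bounds therefore also apply to the true worst-case loss of its output, whatever samples are drawn.

## IV. Goodness of Linear Rebates

We now show that no valuation gives a gap of larger order than that in Theorem 1. Some comparison with $S_G$ is necessary, since $S_G=0$ when $U(a)=\min\{a,1/(n-1)\}$. We begin with a bound on all Groves mechanisms. Put $\gamma_0=\gamma_n=0$ and
$$\gamma_\ell=\min\Big\{\frac{P_\ell}{n-\ell},\frac{P_{\ell+1}}{\ell+1}\Big\}\ge\frac{P_\ell}n\qquad(1\le\ell\le n-1).$$

**Lemma 2.** *For $1\le k\le n$, we have $S_G\,\phi_k\le M_k+k\gamma_{k-1}+(n-k)\gamma_k$.*

*Proof:* Take any rebates that satisfy F and VP. Let $C_\ell\ge0$ be the average rebate, over all agents and all zero-one reports of the others with $\ell$ ones. Set $C_n=0$. The average of $R$ over the permutations of $e_k$ is $kC_{k-1}+(n-k)C_k$, and by F it is at most $P_k$. These inequalities give $C_\ell\le\gamma_\ell$ for all $\ell$. Now evaluate the share at a permutation of $e_k$ where $R$ is at most its average. ■

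Define $Z_k=\gamma_{k-1}Y_{k-1}+\gamma_kY_k$, omitting terms with index $0$ or $n$. By Lemma 1(c),
$$\gamma_\ell Y_\ell\le\theta_\ell P_\ell+\theta_{\ell+1}P_{\ell+1}\le2p,$$
so $Z_k\le4p$. On the other hand, $Y_\ell\ge\max\{(n-\ell)\theta_\ell,\,n\theta_{\ell+1}\}$. For $k\ge2$, this and Lemma 2 give
$$Z_k\ge\Big(1-\frac kn\Big)\theta_kP_k,\qquad Z_k\ge\theta_kP_{k-1}+\theta_{k+1}P_k,\qquad Z_k\ge\theta_k(S_G\phi_k-M_k).\tag{5}$$

Call an index $k$ *flat* if $P_k\ge\phi_k/48$. For $s=0,1,\dots$, let $k_s$ be the smallest flat index in the block $(n2^{-s-1},n2^{-s}]$, if there is one. Our mechanism is the linear rebate whose coefficient $c_\ell$ is the coefficient of $Y_\ell$ in
$$R=\frac1{2n^2}\sum_{\ell=1}^{n-1}P_\ell Y_\ell+\frac1{32}\sum_s2^{-s/2}Z_{k_s}.\tag{6}$$
The second sum runs over the blocks that contain a flat index. The coefficients depend only on $U(1),U(1/2),\dots,U(1/n)$. They are nonnegative, so VP holds. Since $P_\ell Y_\ell\le n\theta_\ell P_\ell\le np$ and $\sum_{s\ge0}2^{-s/2}<4$, each of the two parts of (6) is at most $p/2$. So F holds as well.

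**Theorem 2.** *There is an absolute constant $c>0$ such that, for all $n\ge4$ and all $U$ satisfying Assumption 1, the linear rebate (6) has share at least*
$$c\min\Big\{S_G(U,n),\ \sqrt{S_G(U,n)/n}\Big\}\ \ge\ \frac{c}{\sqrt n}\,S_G(U,n).$$
*Consequently,*
$$\sup_{U:\,S_G(U,n)>0}\ \frac{S_G(U,n)}{S_{\rm lin}(U,n)}=\Theta(\sqrt n).$$

The guarantee is proved in the Appendix. The last assertion follows from it and Theorem 1.

## V. Elastic Valuations

Call $U$ *elastic* if it is continuously differentiable on $(0,1]$ and $aU'(a)$ is nondecreasing. For twice differentiable $U$, this says that $-aU''(a)/U'(a)\le1$. Equivalently, the nondecreasing function
$$u(x)=U'(1/x),\qquad x\ge1,$$
is continuous and $u(x)/x$ is nonincreasing. Since $U(1)>0$, such a $u$ is positive.

**Theorem 3.** *(a) Every elastic $U$ has $S_G(U,n)\ge1-(2+\log n)/n$.*

*(b) Uniformly over elastic $U$, we have $S_{\rm lin}(U,n)\ge(1-o(1))\dfrac{\log\log n}{\log n}$.*

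*(c) There is an elastic $U_*$, independent of $n$, with $S_{\rm lin}(U_*,n)\le(1+o(1))\dfrac{\log\log n}{\log n}$.*

For $U_*$, the optimal loss therefore tends to zero, while the optimal loss with linear rebates tends to one. The proof uses two lemmas.

**Lemma 3.** *Let $U$ be elastic. At any profile, for $t>0$ and $0<s\le1$,*
$$\min\{1,D(st)\}\ge\min\{1,D(t)/s\}.\tag{7}$$
*Moreover, with $\lambda_1=\lambda(\theta_{-1})$, and with $\theta_{-1,-i}$ denoting the removal of agents $1$ and $i$,*
$$(\lambda-\lambda_1)^2\le2\lambda M,\qquad\sum_{i\ge2}\lambda(\theta_{-1,-i})\ge(n-2)\lambda_1.\tag{8}$$

*Proof:* Elasticity gives $U'(a)\ge sU'(sa)$. Hence $d_i(st)\ge\min\{1,d_i(t)/s\}$, which implies (7). Taking $s=\min\{1,D(t)\}$ shows that, at any profile,
$$\lambda\ge t\min\{1,D(t)\}.\tag{9}$$
If $\lambda>0$, apply (9) to $\theta_{-1}$ and use Lemma 1(a) to get
$$M\ge\sigma(\theta)-\sigma(\theta_{-1})\ge\int_{\lambda_1}^\lambda\Big(1-\frac{\lambda_1}t\Big)dt\ge\frac{(\lambda-\lambda_1)^2}{2\lambda}.$$
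The case $\lambda=0$ is trivial.

For $0<t<\lambda_1$, choose $0\le a_i\le d_i(t)$ with $\sum_{i\ge2}a_i=1$. By (9), $\lambda(\theta_{-1,-i})\ge t(1-a_i)$. Sum over $i\ge2$ and let $t\uparrow\lambda_1$. ■

The next lemma approximates the clearing price by a linear function of the ordered bids.

**Lemma 4.** *Let $U$ be elastic and let $K>A\ge1$. Put $w_0=0$, $w_k=u(Ak)$, and*
$$G(\theta)=\sum_{k=1}^n\theta_k(w_k-w_{k-1}),\qquad\Gamma=1+\frac{\log n}{\log(K/A)}+8AK.$$
*Then $\lambda/(1+1/A)\le G\le\Gamma\lambda$ at every ordered profile.*

*Proof:* For the lower bound, take $0<t<\lambda$ and $0\le a_i\le d_i(t)$ with $\sum_ia_i=1$. Put $V(a)=aU'(a)$ and $V(0)=0$, so that $\theta_iV(a_i)\ge ta_i$. For any $x\in(0,1]$,
$$V(a)\le V(x)+aU'(x).$$
This follows from elasticity if $a\le x$, and from concavity if $a\ge x$. Choosing $x=1/(Ak)$ gives $\sum_{i\le k}V(a_i)\le(1+1/A)w_k$. Summation by parts now yields
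$$t\le\sum_i\theta_iV(a_i)=\sum_k(\theta_k-\theta_{k+1})\sum_{i\le k}V(a_i)\le(1+1/A)G.$$
Let $t\uparrow\lambda$.

For the upper bound, take $t>\lambda$ and put $a_k=d_k(t)$. The $a_k$ are nonincreasing and sum to less than $1$. Hence $a_k<1/k$, and so $\theta_k\le t/u(k)$. Call $k$ *light* if $a_k\le1/(Kk)$, and *heavy* otherwise.

Let $q=K/A$. A light $k\in[q^s,q^{s+1})$ has $\theta_k\le t/u(Kk)\le t/u(Aq^{s+1})$. The increments $w_k-w_{k-1}$ in this range sum to at most $u(Aq^{s+1})$. So the light indices in each such range contribute at most $t$ to $G$. There are at most $1+\log n/\log q$ ranges.

All the indices in a dyadic block $[2^s,2^{s+1})$ together contribute at most $t\,u(2^{s+1}A)/u(2^s)\le2At$. If the block contains a heavy $k$, the indices in $(k/2,k]$ have total demand greater than $1/(2K)$. These indices lie in that block or the preceding one. Therefore at most $4K$ dyadic blocks contain a heavy index, and they contribute at most $8AKt$. Add the two contributions and let $t\downarrow\lambda$. ■

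*Proof of Theorem 3:* (a) Use the Bailey-Cavallo rebate $r_i=p(\theta_{-i})/n$. It satisfies VP, and it satisfies F because $p$ is monotone.

Fix $i\ge3$ and put $s=(i-2)/(i-1)$. Let tildes refer to the profile $\theta_{-i}$. For $j\ne i$, the sum $D_{-j}$ contains at least $i-1$ terms that are at least $d_i$. Hence $\tilde D_{-j}\ge sD_{-j}$, and this also holds for $j=i$. By (7), applied with agents $i$ and $j$ removed,
$$\min\{1,\tilde D_{-j}(st)\}\ge\min\{1,D_{-j}(t)\}.$$
Thus $\tilde g(st)\ge g(t)$, and Lemma 1(b) gives $p(\theta_{-i})\ge s\,p(\theta)$. Therefore
$$p-R\le\frac pn\Big(2+\sum_{i=3}^n\frac1{i-1}\Big)\le\frac{2+\log n}{n}\,\sigma.$$

(b) Use the linear rebate
$$r_i=\frac{G(y_2,\dots,y_{n-1},0,0)}{n\Gamma}.$$
Its coefficients are nonnegative, so VP holds. Since $y_\ell\le\theta_\ell$, Lemmas 4 and 1(c) give $r_i\le\lambda_1/n\le p/n$. So F holds.

For $i\ge2$, the argument of $G$ is the ordered form of $\theta_{-1,-i}$. By Lemma 4 and (8),
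$$R\ge\kappa\lambda_1,\qquad\text{where }\kappa=\frac{1-2/n}{(1+1/A)\Gamma}.$$
By (8) again, $\lambda_1\ge\lambda-\sqrt{2\lambda M}\ge(1-1/A)\lambda-AM/2$. Since $\Gamma>8A$, we have $1-\kappa A/2\ge\kappa$. Hence
$$M+R\ge\kappa(1-1/A)(M+\lambda)\ge\kappa(1-1/A)\sigma.$$
For large $n$, choose $A=\log\log n$ and $K=\log n/(\log\log n)^3$. Then $\Gamma=(1+o(1))\log n/\log\log n$, independently of $U$.

(c) We let $u$ alternate between constant stretches and stretches proportional to $x$. For $j\ge1$, put
$$B_j=\lceil\log(j+2)\rceil\ge2,\qquad K_j=jB_j^3,\qquad\varepsilon_j=4B_j/K_j.$$
Note that $\sum_j\varepsilon_j<\infty$. Starting from $x_1=u_1=1$, define
$$z_j=K_jx_j,\qquad x_{j+1}=B_jz_j,\qquad u_{j+1}=B_ju_j.$$
Set $u(x)=u_j$ on $[x_j,z_j]$ and $u(x)=u_jx/z_j$ on $[z_j,x_{j+1}]$. Successive terms of the sequence $u_{l+1}/z_l$ have ratio $B_{l+1}/(K_{l+1}B_l)\le1/2$. Hence
$$U_*(a)=\int_{1/a}^\infty u(x)x^{-2}\,dx$$
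is finite. It satisfies Assumption 1 and is elastic.

Let $m_j=x_j+1\le2x_j$. By (2), $P_{m_j}=u_j$, and so
$$M_{m_j}=m_j\int_{z_j}^\infty\frac{u(x)-u_j}{x^2}\,dx\le m_j\sum_{l\ge j}\frac{u_{l+1}}{z_l}\le\varepsilon_ju_j.$$
A linear rebate with share $S\ge0$ must therefore have $R(e_{m_j})\ge(S-\varepsilon_j)u_j$ whenever $m_j\le n$.

Fix $\eta\in(0,1)$, and choose $j_0$ with $\sum_{j\ge j_0}\varepsilon_j\le\eta$. For large $n$, let $J\ge j_0$ be the largest index with $m_J\le n$. For $i\le m_J$, put $\theta_i=1/u_j$, where $j\ge j_0$ is the least index with $i\le m_j$. Let the other types be zero.

At price $1$, an agent of type $1/u_j$ demands $1/z_j$. Thus $D(1)\le\sum_{j\ge j_0}2/K_j<1$, and $p\le\lambda\le1$. Also, $u_j(\theta_{m_j}-\theta_{m_j+1})$ lies in $[1-1/B_j,1]$ for $j_0\le j\le J$. By F and (1),
$$1\ge R(\theta)\ge S\sum_{j=j_0}^J(1-1/B_j)-\eta=(1-o(1))SJ-\eta.$$
Finally, $\log x_j=\sum_{l<j}\log(B_lK_l)=(1+o(1))j\log j$. So $J=(1+o(1))\log n/\log\log n$. Since $\eta$ was arbitrary, (c) follows. ■

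## VI. Conclusions

For a divisible good with valuations $\theta_iU(a_i)$, restricting to linear rebates can reduce the agents' worst-case share by a factor of order $\sqrt n$, and by no more. For elastic valuations the factor is $(1+o(1))\log n/\log\log n$. In both cases the matching linear rebates are explicit and exactly feasible. Since the bounds on $S_{\rm lin}$ hold for the exact optimum, better sampling cannot overcome them.

We have not optimized the constant in Theorem 2. Our results do not cover the optimal-in-expectation criterion of [8], further restrictions on the allocation, or valuations that depend nonlinearly on the type.

## Appendix A: Proof of Theorem 2

We must show that the rebate (6) is large wherever $M$ is small. Put
$$T=\sum_{k=1}^{n-1}\theta_{k+1}P_k.$$
The first part of (6) is at least $T/(2n)$. Lemma 5 shows that $M$ and $T$ cannot both be small, unless a single term $\theta_kP_k$ is comparable to the clearing price. Such a term is collected by the second part of (6) when $k\le n/2$. For larger $k$, even the best Groves mechanism may fail to return it. Lemma 6 treats that case by comparing $\theta$ with $e_k$, where Lemma 2 limits all Groves mechanisms.

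**Lemma 5.** *If $\theta_kP_k\le\lambda/24$ for all $k$, then $\lambda^2\le M(7\lambda+72T)$.*

*Proof:* We may assume that $\lambda>0$, and by homogeneity that $\lambda=2$. Write $d_i=d_i(1)$, $\pi_i=\pi_i(2)$ and $E=\sum_id_i-1\ge0$. Lemma 1(c) and (d) give
$$\sum_i\pi_i\le M,\qquad\sum_i(d_i-E)^+\le M.\tag{10}$$
Let $\ell_i$ be the largest $\ell\in\{1,\dots,n\}$ with $(\ell-\frac12)d_i\le1$. The $\ell_i$ are nondecreasing. Put
$$h=\ell_1,\qquad F_i=\sum_{k>\ell_i}d_k,\qquad W=\sum_{i\le h}F_i.$$
We bound $W$ from above and from below.

Suppose that $\ell_i<k\le n$. Then $k\ge2$, and $\theta_iU'>1$ on $[1/k,\,1/(k-\frac12)]$. By (2),
$$\theta_iP_k\ge\frac{k-1}{2k-1}\ge\frac13.\tag{11}$$
Hence $\theta_k/\theta_i\le3\theta_kP_k\le1/4$. If $\theta_k>0$, the inequality $\theta_kU(d_k)\ge d_k$ gives
$$\pi_i\ge\theta_iU(d_k)-2d_k\ge\Big(\frac{\theta_i}{\theta_k}-2\Big)d_k\ge\frac{\theta_i}{2\theta_k}d_k.$$
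Thus $d_k\le2\pi_i\theta_k/\theta_i$, which also holds when $\theta_k=0$.

For $k=\ell_i+1$, this bound is at most $\pi_i/2$. For $k\ge\ell_i+2$, it is at most $6\pi_i\theta_kP_{k-1}$, by (11) applied to $k-1$. So $F_i\le\pi_i(\frac12+6T)$, and by (10),
$$W\le M\big(\tfrac12+6T\big).\tag{12}$$

Next put $X=\sum_{i\le h}d_i$. The first term of $W$ gives
$$W\ge F_1=1+E-X\ge1-X.\tag{13}$$
For $i\le h<k$ we have $d_k\le d_i$, so $F_i\ge1+E-X-(\ell_i-h)d_i$. Sum over $i\le h$, and use $\ell_id_i\le1+d_i/2$ and then (10):
$$W\ge h(1+E)-\sum_{i\le h}\ell_id_i\ge hE-\frac X2\ge\frac X2-M.\tag{14}$$
Adding (13) to twice (14) gives $3W\ge1-2M$. With (12), this yields $4\le M(14+72T)$, which is the claim for $\lambda=2$. ■

**Lemma 6.** *Suppose that $\sigma=1$, $3\le k\le n$, and $\theta_kP_k\ge b$ for some $b\in(0,1]$. Put $\zeta=\theta_kP_{k-1}+\theta_{k+1}P_k$. Then*
$$\theta_kM_k\le M+5(1+nM)\zeta/b^2.$$

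*Proof:* Let $t=(1+nM)\zeta/b$. If $t>b$, the claim follows from $\theta_kM_k\le\theta_k\phi_k\le1$. So assume that $t\le b$. We bound each $\pi_j(t)$ and then apply Lemma 1(a).

Since $\pi_1(\lambda)\le M$ and $\lambda\le1$, we have $\theta_1\phi_k\le1+nM$. Also $\theta_k\phi_k\ge b$, so $\theta_1/\theta_k\le(1+nM)/b$. Consequently,
$$\theta_jP_{k-1}\le t\le\theta_jP_k\qquad(j\le k).$$
The slope of $U$ is at least $P_k$ to the left of $1/k$, and at most $P_{k-1}$ to the right of $1/(k-2)$. Hence $\theta_jU(a)-ta$ has a maximizer in $[1/k,1/(k-2)]$, and
$$\pi_j(t)\le\theta_jU\big(\tfrac1{k-2}\big)-\frac tk\qquad(j\le k).\tag{15}$$

Now take $j>k$ with $\theta_j>0$. Then $\theta_j/\theta_k\le\zeta/b\le t$, so $t\theta_k/\theta_j\ge1\ge\lambda$. Since $k\pi_k(\lambda)\le M$,
$$\pi_j(t)=\frac{\theta_j}{\theta_k}\,\pi_k\Big(\frac{t\theta_k}{\theta_j}\Big)\le\frac{\zeta M}{bk}.$$
Agents of type zero have $\pi_j(t)=0$. Therefore $\sum_{j>k}\pi_j(t)\le t/k$.

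Put $\tau=\theta_1+\dots+\theta_k$. For $i\le k$, apply Lemma 1(a) to $\theta_{-i}$ at price $t$. With (15) and the last bound, this gives
$$\sigma(\theta_{-i})\le(\tau-\theta_i)\,U\big(\tfrac1{k-2}\big)+\frac{2t}k.$$
On the other hand, $\sigma\ge\tau U(1/k)$. By (2), $(k-1)U(\frac1{k-2})=\phi_{k-1}+P_{k-1}/(k-2)$. Hence
$$M\ge\sum_{i\le k}\big(\sigma-\sigma(\theta_{-i})\big)\ge\frac\tau kM_k-\frac{\tau P_{k-1}}{k-2}-2t\ge\theta_kM_k-5t.$$
The last step uses $\tau\ge k\theta_k$, $\tau P_{k-1}\le kt$ and $k/(k-2)\le3$. Since $b\le1$, the claim follows. ■

We now complete the proof of Theorem 2. Take any nonzero profile and scale it so that $\sigma=1$. Put $\delta=M+R$, with $R$ given by (6). We need a lower bound on $\delta$, and may assume that $\delta\le1/28$. Then $\lambda\ge1-M\ge1/2$ and $7\lambda M\le\lambda^2/2$.

Suppose first that $\theta_kP_k\le\lambda/24$ for all $k$. By Lemma 5 and $T\le2nR$,
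$$\frac18\le\frac{\lambda^2}2\le72MT\le144nMR\le36n\delta^2.$$
So $\delta\ge1/(17\sqrt n)$.

Otherwise, some $j$ has $\theta_jP_j\ge1/48$. Since $\theta_j\phi_j\le1$, the index $j$ is flat. Let $k=k_s$ be the smallest flat index in its block. Then $k\le j<2k$, so $\phi_j\le2\phi_k$, and
$$\theta_kP_k\ge\frac{\theta_j\phi_k}{48}\ge\frac{\theta_j\phi_j}{96}\ge\frac{\theta_jP_j}{96}\ge b:=\frac1{4608}.$$

If $s\ge1$, then $k\le n/2$ and $2^s\le n$. The first inequality in (5) gives
$$\delta\ge\frac{2^{-s/2}}{32}Z_k\ge\frac b{64\sqrt n}.$$

If $s=0$, then $k>n/2\ge2$ and $Z_k\le32\delta$. The second inequality in (5) gives $\zeta\le32\delta$. The third inequality in (5) and Lemma 6 then give
$$bS_G\le S_G\theta_k\phi_k\le\theta_kM_k+Z_k\le33\delta+\frac{160(1+n\delta)\delta}{b^2}\le\frac{193}{b^2}(\delta+n\delta^2).$$
So at least one of $\delta$ and $n\delta^2$ is at least $b^3S_G/386$.

Since $S_G\le1$, every case gives $\delta\ge c\min\{S_G,\sqrt{S_G/n}\}$ with $c=b^3/386$. This proves Theorem 2. □

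## References

[1] T. Groves, "Incentives in teams," *Econometrica*, vol. 41, no. 4, pp. 617–631, 1973.

[2] J. Green and J.-J. Laffont, "Characterization of satisfactory mechanisms for the revelation of preferences for public goods," *Econometrica*, vol. 45, pp. 427–438, 1977.

[3] M. Bailey, "The demand revealing process: to distribute the surplus," *Public Choice*, vol. 91, no. 2, pp. 107–126, 1997.

[4] R. Cavallo, "Optimal decision-making with minimal waste: strategyproof redistribution of VCG payments," in *Proc. AAMAS*, 2006, pp. 882–889.

[5] H. Moulin, "Almost budget-balanced VCG mechanisms to assign multiple objects," *Journal of Economic Theory*, vol. 144, no. 1, pp. 96–119, 2009.

[6] M. Guo and V. Conitzer, "Worst-case optimal redistribution of VCG payments in multi-unit auctions," *Games and Economic Behavior*, vol. 67, no. 1, pp. 69–98, 2009.

[7] S. Gujar and Y. Narahari, "Redistribution mechanisms for assignment of heterogeneous objects," *Journal of Artificial Intelligence Research*, vol. 41, pp. 131–154, 2011.

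[8] A. K. Chorppath, S. Bhashyam, and R. Sundaresan, "A convex optimization framework for almost budget balanced allocation of a divisible good," *IEEE Transactions on Automation Science and Engineering*, vol. 8, no. 3, 2011.

[9] D. Thirumulanathan, H. Vinay, S. Bhashyam, and R. Sundaresan, "Almost budget balanced mechanisms with scalar bids for allocation of a divisible good," *European Journal of Operational Research*, vol. 262, pp. 1196–1207, 2017.

[10] M. Guo, "VCG redistribution with gross substitutes," in *Proc. AAAI*, 2011.

[11] K. Patton, M. Russo, and S. Singla, "Submodular norms with applications to online facility location and stochastic probing," in *Proc. APPROX/RANDOM*, 2023.
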